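\documentclass{article}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Travelling waves and the equilibria of the\\ Brownian follow-the-market game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the ergodic mean-field game in which each player steers a Brownian motion with drift through two-sided singular controls, and pays a convex function, with a unique minimizer, of the difference between the state and the population mean. We describe all equilibria of finite cost, without assuming that the controls are stationary, Markovian or reflecting. Such an equilibrium exists if and only if an explicit function of one real variable has a zero. Each zero is the speed of a travelling wave, in which the players reflect their states in a moving band. Along a sequence of horizons, every equilibrium is close to one of these waves at all but a vanishing fraction of times. If no player can gain on a bounded time interval, there is convergence at all large times to a single wave, up to translation. For the cost $\max(-\lambda z,z)$, an equilibrium of finite cost exists exactly when $1/(e-1)<\lambda<e-1$, whatever the drift, the volatility and the prices of control. The proofs rest on a maximum principle in time for the population mean.
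\end{abstract}

\section{Introduction}

Mean-field games, introduced by \citet{HMC} and \citet{LL}, describe a player who optimizes against the aggregate behaviour of a large population, here called \emph{the market}. With singular controls and a long-run average criterion, it is customary to look for equilibria in which the market is constant. Results of this kind can be found in \citet{CDF}, \citet{CS}, \citet{Oliu} and \citet{FLRS}. They leave two questions open. The first is whether the restriction to a constant market leaves out other equilibria. The second is what happens when no constant market is consistent.

Our starting point is the paper by \citet{CMO}. Their definition of equilibrium admits any c\`adl\`ag control and a time-dependent market. They characterize the equilibria given by reflection at two fixed levels, which they call equilibrium points, and they explicitly leave aside existence beyond that class. One of their ``follow the market'' examples, a Brownian motion with drift and the cost $|x-y|$, shows that equilibrium points can fail to exist. A similar failure occurs at a critical parameter in \citet{CF}.

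We answer both questions for the translation invariant games in this framework that have a convex cost. The state is a Brownian motion with drift, the market $y(t)$ is the mean state, and the running cost is $\ell(x-y)$, with $\ell$ convex and having a unique minimizer. Equilibria are always required to have finite cost. Against a market moving at constant speed $v$, the best policy is reflection in a band moving at that speed, and the player's mean then leads the market by an explicit amount $g(v)$. The zeros of $g$ give equilibria, which we call travelling waves.

The main result is the converse. If $g$ has no zero, the game has no equilibrium at all. Otherwise, along a sequence of horizons, every equilibrium is close to a travelling wave at all but a vanishing fraction of times. This closeness concerns the market, the distribution of the players and their paths. The same holds for finite horizon equilibria with bounded average cost. If moreover no player can gain on any bounded interval, a single speed is selected and there are no exceptional large times. For $\ell(z)=|z|$ the only possible speed is the drift. For $\ell(z)=\max(-\lambda z,z)$ an equilibrium exists if and only if $1/(e-1)<\lambda<e-1$.

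Descriptions of the long-run behaviour of all equilibria usually rely on monotonicity. \citet{CP} use the Lasry--Lions condition, and \citet{CiP} allow mild violations of it. Closest to our question, \citet{TZ} treat arbitrary equilibria of an ergodic game with regular controls, under displacement monotonicity and dissipative dynamics. Without monotonicity, convergence is known for some deterministic games \citep{BK}, but equilibria can also oscillate or fail to converge \citep{Cirant,Masoero}. Our game is not dissipative, never satisfies the Lasry--Lions condition, and is displacement monotone only when $\ell$ is quadratic (Remark \ref{R:monotone}). Travelling waves, known in economics as balanced growth paths, have been constructed in other mean-field games, for instance by \citet{PR}. The point here is that they account for all equilibria. A related game, with quadratic losses and fixed adjustment costs, is the price setting model that \citet{ALS} study near its stationary state.

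Our main tool is a maximum principle: if $g(v)\le0$, then $y(t)-vt$ cannot rise appreciably above its values on two long time windows, however far apart they are. Several known ideas enter the proofs. We compare controls through their minimum and maximum, as in the theory of submodular games \citep{DFFN}. We work with the derivative of the value function, in the spirit of \citet{Taksar}. Touching a solution with translates of a wave comes from the sliding method \citep{BN}, and the recurrence argument in Section \ref{S:classification} goes back to \citet{Kesten} and \citet{Atkinson}.

Section \ref{S:control} treats the control problem against a given market and ends with a comparison result. Section \ref{S:MFG} introduces the game and proves the maximum principle and the classification. Section \ref{S:examples} gives examples, with the computations in the Appendix. Section \ref{S:local} proves convergence to a single wave.

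\section{Control problem}\label{S:control}

\subsection{Diffusion and cost}

Let $W$ be a Brownian motion with respect to a filtration satisfying the usual conditions. Fix $x,\mu\in\R$ and $\sigma,q_u,q_d>0$, and put $Q=q_u+q_d$. An \emph{admissible control} is a pair $\eta=(U,D)$ of adapted, nondecreasing, right continuous, integrable processes with $U_{0^-}=D_{0^-}=0$. We write $\cA$ for the set of these controls, and
\[
X^\eta_t=x+\mu t+\sigma W_t+U_t-D_t .
\]
The following assumption is in force throughout.

\begin{assumption}\label{A}
The function $\ell\colon\R\to[0,\infty)$ is convex and has a unique minimizer $z_0$.
\end{assumption}

The right derivative $h$ of $\ell$ is then negative on $(-\infty,z_0)$ and positive on $(z_0,\infty)$, and $\ell$ grows at least linearly. A \emph{market} is a c\`adl\`ag function $y\colon[0,\infty)\to\R$. The costs of $\eta$ against $y$ are
\begin{align*}
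J_T(\eta,y)&=\E\Big(\int_0^T\ell(X^\eta_t-y(t))\,dt+q_uU_T+q_dD_T\Big),\\
J(\eta,y)&=\limsup_{T\to\infty}\frac1TJ_T(\eta,y).
\end{align*}

\begin{definition}
Let $I=[s,t]\subset[0,\infty)$ and $J_t(\eta,y)<\infty$. A \emph{variation of $\eta$ on $I$} is a control $\tilde\eta\in\cA$ such that $d\tilde U=dU$ and $d\tilde D=dD$ outside $I$, and $X^{\tilde\eta}_t=X^\eta_t$. Its \emph{saving} is $J_t(\eta,y)-J_t(\tilde\eta,y)$. The \emph{regret} $\Reg(I)$ is the supremum of these savings.
\end{definition}

The regret is finite, nonnegative and increasing in $I$. Variations on disjoint intervals can be carried out together, and their savings add. Whenever we write $\Reg(I)$, it is understood that $I\subset[0,\infty)$ and that the cost up to the end of $I$ is finite.

The change of sign $x\mapsto-x$ maps the problem to another one of the same form. Each one-sided statement below therefore has a \emph{mirror version}, with the inequalities reversed.

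\subsection{Markets with constant speed}

Fix a speed $v\in\R$. In the frame moving at this speed, the state and the market are
\[
Z_t=X^\eta_t-vt,\qquad w(t)=y(t)-vt .
\]
Put $\nu=\mu-v$, $\beta=2\nu/\sigma^2$, $B_t=\nu t+\sigma W_t$ and $\cL=\frac{\sigma^2}2\frac{d^2}{dz^2}+\nu\frac d{dz}$. Define
\[
F(z)=\int_{z_0}^zh(r)e^{\beta r}\,dr .
\]
This function decreases strictly to $0$ on $(-\infty,z_0]$ and increases strictly afterwards. The next lemma restates the classical solution of the ergodic problem \citep{Karatzas,Alvarez} in the form we need.

\begin{lemma}\label{L:band}
There is a unique $c$ with $0<c<F(-\infty)\wedge F(\infty)$ and
\begin{equation}\label{E:height}
\frac2{\sigma^2}\int_\R e^{-\beta z}(c-F(z))^+dz=Q .
\end{equation}
Put $[a,b]=\{F\le c\}$, let $\Pi$ be the projection on $[a,b]$, and define
\[
V(z)=-q_u+\frac2{\sigma^2}\int_{-\infty}^ze^{-\beta r}(c-F(r))^+dr,\qquad u(z)=\int_0^zV(r)\,dr .
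\]
Then $a<z_0<b$. The function $V$ is $C^1$, equals $-q_u$ on $(-\infty,a]$, increases strictly on $[a,b]$ and equals $q_d$ on $[b,\infty)$. Moreover
\begin{equation}\label{E:HJB}
\cL u+\ell-C=\ell-\ell\circ\Pi\ge0,\qquad C:=\ell(b)+q_d\nu=\ell(a)-q_u\nu ,
\end{equation}
and $a$, $b$ and $V$ depend continuously on $v$.
\end{lemma}

\begin{proof}
Let $\bar c=F(-\infty)\wedge F(\infty)$. The integral in \eqref{E:height} vanishes at $c=0$ and is continuous and strictly increasing on $[0,\bar c)$. It tends to infinity as $c\uparrow\bar c$. This is clear if $\bar c=\infty$. If $\bar c=F(-\infty)<\infty$, then $\beta>0$ and
\[
e^{-\beta z}(\bar c-F(z))\ge|h(z_0-1)|/\beta\qquad\text{for }z<z_0-1,
\]
so monotone convergence applies. The remaining case is symmetric.

Near a solution $(\beta,c)$, the sets $\{F\le c\}$ stay in a fixed compact interval, so the integral is jointly continuous. This gives continuity in $v$. Finally, $\cL V=\frac{\sigma^2}2e^{-\beta z}(e^{\beta z}V')'=-h$ a.e.\ on $(a,b)$. Hence $\cL u+\ell$ is constant on $[a,b]$, while $\cL u$ is constant on each side of this interval. This proves \eqref{E:HJB}.
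\end{proof}

Let $\pi$ be the probability on $[a,b]$ with density proportional to $e^{\beta z}$. We write $a_v,b_v,C_v,\pi_v$ when the speed matters. As $F(a)=F(b)$,
\begin{equation}\label{E:foc}
\int h\,d\pi_v=0 .
\end{equation}
The function that governs the game, and its set of zeros, are
\begin{equation}\label{E:g}
g(v)=\int z\,\pi_v(dz),\qquad \cV=\{v\in\R\colon g(v)=0\}.
\end{equation}
By Lemma \ref{L:band}, $g$ is continuous and $\cV$ is closed.

For any process with $dY=dB+dU-dD$, It\^o's formula and \eqref{E:HJB} give
\begin{multline}\label{E:ito}
\E\Big(\int_s^t\ell(Y_r)\,dr+q_u(U_t-U_s)+q_d(D_t-D_s)\Big)\\
=C(t-s)+\E\big(u(Y_s)-u(Y_t)\big)+S(Y),
\end{multline}
where
\[
S(Y)=\E\int_{(s,t]}\Big[\big(\ell(Y)-\ell(\Pi Y)\big)dr+(q_u+V(Y))\circ dU+(q_d-V(Y))\circ dD\Big].
\]
The symbol $\circ$ means that, at a jump, the integrand is integrated over the levels crossed, with the upward jump made first. The three terms of $S(Y)$ are nonnegative. They vanish when $Y$ is reflected in $[a,b]$.

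Let $\hat Z^z$ be the process $B$ reflected in $[a,b]$ and started from $\Pi z$, and put $\varphi_r(z)=\E\hat Z^z_r$. We write $\preceq$ for the stochastic order and use three standard facts.
\begin{itemize}
\item[(R1)] The map $z\mapsto\hat Z^z_r$ is nondecreasing and $1$-Lipschitz. Consequently, shifting the band by $k$ moves the reflected process by at most $|k|$.
\item[(R2)] The law $\pi$ is invariant, and $\Law(\hat Z^z_r)\to\pi$ in total variation, uniformly in $z$ and locally uniformly in $v$. Indeed, all copies have merged once $B$ has had an increment larger than $b-a$.
\item[(R3)] The function $\varphi_r(z)$ is jointly continuous. It is strictly increasing in $z\in[a,b]$, because two copies started in $(a,b)$ avoid the boundary up to time $r$ with positive probability. Hence, if $\rho\preceq\pi$ is a law on $[a,b]$ and $\rho\ne\pi$, then $\int\varphi_r\,d\rho<g(v)$ for all $r\ge0$.
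\end{itemize}

\subsection{Comparison with reflecting controls}

We now show that if $w\le k$, a nearly optimal player stays below the process reflected in $k+[a,b]$. The market is allowed to be arbitrary after some time, and the player may anticipate this. The function in the next lemma shows that a dip of $w$ of fixed length removes that anticipation completely.

\begin{lemma}\label{L:Psi}
For $\delta>0$ there are $L_0>1$, locally bounded in $v$, and a bounded function $\Psi(r,z)=V(z+\delta)-\psi(r,z)$, with $\psi$ smooth on $[0,1]\times\R$ and on $(1,L_0]\times\R$, such that:
\begin{itemize}
\item[\rm(i)] $\Psi(0,z)\ge V(z)$ for $z\ge a$, and $\Psi(L_0,\cdot)\le-q_u$;
\item[\rm(ii)] $\Psi\le q_d$ and $\Psi(\cdot,a-\delta)\le-q_u$;
\item[\rm(iii)] $\partial_r\Psi+\cL\Psi+h(z+\delta)\ge0$ for $r\ne1$ and a.e.\ $z>a-\delta$, and $\Psi(1+,\cdot)\ge\Psi(1,\cdot)$.
\end{itemize}
\end{lemma}

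\begin{proof}
Put $h_0=h(b)>0$. Property (ii) holds if $\psi\ge0$. The differential inequality in (iii) holds if
\begin{equation}\label{E:psi}
\partial_r\psi+\cL\psi\le h_0\mathbf 1_{\{z>b-\delta\}}\qquad\text{for }z>a-\delta .
\end{equation}
Take a smooth $p\colon\R\to[0,1]$ equal to $1$ on $(-\infty,b-\delta]$ and to $0$ on $[b-\delta/2,\infty)$. Choose $c_1>0$ such that $c_1(1+\|\cL p\|_\infty)\le h_0$ and $c_1\le V(z+\delta)-V(z)$ for $a\le z\le b-\delta/2$. Set
\[
\psi(r,z)=c_1\big(r+(1-r)p(z)\big),\qquad 0\le r\le1 .
\]
Then \eqref{E:psi} and the first part of (i) hold, and $\psi(1,\cdot)=c_1$.

Next take $f\in C_c^\infty(\R)$ with $\cL f\le-1$ on $[a-\delta,b-\delta]$. Choose $c_2>0$ with $c_2|f|\le1$ and $c_2|\cL f|\le h_0/2$, and then $\kappa>0$ with $\kappa(Q+2)\le c_2\wedge(h_0/2)$. Set
\[
\psi(r,z)=e^{-\kappa(L_0-r)}\big(Q+1+c_2f(z)\big),\qquad 1<r\le L_0 .
\]
Again \eqref{E:psi} holds, and $\psi(L_0,\cdot)\ge Q$ gives the second part of (i). Finally choose $L_0$ with $(Q+2)e^{-\kappa(L_0-1)}\le c_1$, which gives the inequality at $r=1$. By Lemma \ref{L:band}, the constants $c_1,c_2,\kappa$ can be chosen locally uniformly in $v$.
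\end{proof}

\begin{theorem}[Comparison]\label{T:comparison}
For each $v$ there is a nondecreasing function $\omega$, with $\omega(0)=\omega(0+)=0$, such that the following holds for every initial state, control and market. Let $\delta>0$, $k\in\R$ and $1\le s\le t$, and suppose that
\[
w\le k\ \text{ on }[s-1,t],\qquad w\le k-\delta\ \text{ on }[t,t+L_0].
\]
Let $Z'$ be driven by $B$, reflected in $k+[a,b]$, and started at time $s$ from the point of this band nearest to $Z_s$. Then
\[
\E(Z_r-Z'_r)^+\le\omega\big(\Reg[s-1,t+L_0]\big),\qquad s\le r\le t .
\]
\end{theorem}

We call $k$ the \emph{level} and $\delta$ the \emph{margin}.

\begin{proof}
We may take $k=0$. Put $\theta=\Reg[s-1,t+L_0]$. We construct a variation on $[s,t+L_0]$ with state $\tilde Z=Z-\Delta$, where $\Delta\ge0$.

\emph{Step 1: the interval $[s,t]$.} Let $\Delta=(Z-Z')^+$, so that $\tilde Z=Z\wedge Z'$. This requires an extra downward jump of size $(Z_s-b)^+$ at time $s$. Put $Y=Z\vee Z'$, and let $(U',D')$ be the controls of $Z'$.

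The process $Z-Z'$ has finite variation, so $d\Delta=\alpha\,d(Z-Z')$ on $(s,t]$ for an optional process $\alpha$ with values in $[0,1]$. Namely, $\alpha$ is a difference quotient at the jumps of $Z-Z'$, and $\mathbf 1_{\{Z>Z'\}}$ elsewhere. We drive $\tilde Z$ and $Y$ by
\[
d\tilde U=(1-\alpha)dU+\alpha\,dU',\qquad dU^Y=\alpha\,dU+(1-\alpha)dU',
\]
and by the analogous downward controls. Then $dU-d\tilde U=dU^Y-dU'$, and likewise for $D$. By convexity and $w\le0$,
\[
\ell(Z-w)-\ell(\tilde Z-w)=\ell(Y-w)-\ell(Z'-w)\ge\ell(Y)-\ell(Z').
\]
Apply \eqref{E:ito} to $Y$ and to $Z'$. The difference $u(Y_s)-u(Z'_s)=q_d(Z_s-b)^+$ is exactly the price of the extra jump. Hence the saving on $[s,t]$ is at least
\begin{equation}\label{E:save1}
S(Y)-\E\int_{Z'_t}^{Y_t}V(z)\,dz .
\end{equation}

\emph{Step 2: closing the gap on $(t,t+L_0]$.} Let $\underline Z_r=Z'_t+B_r-B_t+A_r$ be reflected upwards at $a-\delta$, with continuous regulator $A$ and $A_t=0$. Put
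\[
\Delta_r=\big(\Delta_t-(D_r-D_t)-A_r\big)^+ .
\]
Let $\tau$ be the first zero of $\Delta$ in $[t,t+L_0]$, or $t+L_0$ if there is none. Up to time $\tau$, the player keeps the pushes $dU$, adds the pushes $dA$, and omits the pushes $dD$ as far as the gap allows. The omitted amount is $D^\circ=\Delta_t-\Delta_\tau-A_\tau$. Any remaining gap $\Delta_\tau$ is closed by an upward jump, and afterwards $\eta$ is copied.

For $t\le r<\tau$ we have $\tilde Z_r=\underline Z_r+U_r-U_t$, so $\tilde Z_r-w(r)\ge\underline Z_r+\delta$. Therefore
\[
\ell(Z_r-w(r))-\ell(\tilde Z_r-w(r))\ge\int_{\underline Z_r}^{\underline Z_r+\Delta_r}h(z+\delta)\,dz=:G_r .
\]
Since $a-\delta\le\tilde Z_r\le Z_r$ at these times, the variation has finite cost. Now consider
\[
H_r=\int_{\underline Z_r}^{\underline Z_r+\Delta_r}\Psi(r-t,z)\,dz .
\]
Up to $\tau$, both limits of integration move with $B$. In addition, the lower one is pushed up by $dA$ at the point $a-\delta$, and the upper one is pushed down by the omitted controls. We apply It\^o's formula to a primitive of $\Psi$ in $z$, which is $C^{1,2}$ on each of the two time pieces. The martingale term has a bounded integrand, so (ii) and (iii) of Lemma \ref{L:Psi} give
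\[
\E(H_\tau-H_t)\ge\E\Big(-\int_t^\tau G_r\,dr+q_uA_\tau-q_dD^\circ\Big).
\]
By (i), $H_\tau\le-q_u\Delta_\tau$ and $H_t\ge\int_{Z'_t}^{Y_t}V$. Hence the saving on $(t,t+L_0]$ is at least
\[
\E\Big(\int_t^\tau G_r\,dr+q_dD^\circ-q_uA_\tau-q_u\Delta_\tau\Big)\ge\E H_t\ge\E\int_{Z'_t}^{Y_t}V(z)\,dz .
\]
Adding \eqref{E:save1}, we obtain $S(Y)\le\theta$. In particular
\begin{equation}\label{E:above}
h(b)\int_s^t\E(Z_r-b)^+dr\le\theta .
\end{equation}

\emph{Step 3: from $S(Y)$ to the gap.} Let $0<\epsilon<b-a$. Take a smooth $\zeta$ with $\zeta(z)=z$ for $z\le b-\epsilon$, $0\le\zeta'\le1$ and $\zeta'(b)=0$. Take a smooth $\chi$ with $0\le\chi'\le1$, $\chi''$ bounded and $(z-3\epsilon)^+\le\chi(z)\le(z-2\epsilon)^+$. Apply It\^o's formula to $\chi(Y-\zeta(Z'))$ on $(s,t]$, and consider the terms in turn.
\begin{itemize}
\item The terms in $dD^Y$ and $dU'$ are nonpositive, and the term in $dD'$ vanishes.
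\item The term in $dU^Y$ acts only at levels above $a+2\epsilon$, where $q_u+V$ has a positive lower bound.
\item The drift is bounded, and vanishes unless $Z'>b-\epsilon$ and $Y>\zeta(Z')+2\epsilon$. In that case $Y>b+\epsilon$, so $\ell(Y)-\ell(\Pi Y)\ge h(b)\epsilon$.
\end{itemize}
The expected increase is therefore at most $K_\epsilon S(Y)$, with $K_\epsilon$ depending only on $\epsilon$ and $v$. As $z-\epsilon\le\zeta(z)\le z$ on $[a,b]$, it follows that
\begin{equation}\label{E:gap}
\E(Z_r-Z'_r)^+\le3\epsilon+\E(Z_s-b)^++K_\epsilon\theta,\qquad s\le r\le t .
\end{equation}

Both \eqref{E:above} and \eqref{E:gap} hold with any starting time in $[s-1,s]$ in place of $s$. By \eqref{E:above} there is $s'\in[s-1,s]$ with $\E(Z_{s'}-b)^+\le\theta/h(b)$. Inequality \eqref{E:gap} started at $s'$ then bounds $\E(Z_s-b)^+$. Inserting this bound in \eqref{E:gap} proves the theorem, with
\[
\omega(\theta)=\inf_{0<\epsilon<b-a}\big\{6\epsilon+(2K_\epsilon+1/h(b))\theta\big\}.\qedhere
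\]
\end{proof}

\section{Mean-field game problem}\label{S:MFG}

From now on the market is generated by the control itself: $y(t)=y^\eta(t)=\E X^\eta_t$. Thus $w(t)=\E Z_t$, and regrets are computed against $y^\eta$.

\subsection{Equilibria and travelling waves}

\begin{definition}
A control $\eta\in\cA$ is an \emph{equilibrium} if $J(\eta,y^\eta)<\infty$ and $J(\eta,y^\eta)\le J(\tilde\eta,y^\eta)$ for all $\tilde\eta\in\cA$.
\end{definition}

This is Definition 3.1 of \citet{CMO}, with $c(x,y)=\ell(x-y)$ and $f(x)=x$. We add finiteness to exclude markets that run away so fast that every control has infinite cost.

For $v\in\cV$, the \emph{travelling wave} of speed $v$ is the control that reflects the state in $x+vt+[a_v,b_v]$. The next definition says that a control resembles such a wave, up to translation, on a long window. We write $\mathcal W_1$ for the Wasserstein distance.

\begin{definition}
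Let $0<\epsilon<1$. A time $t$ is \emph{$(\epsilon,v)$-regular} for $\eta$ if, for all $r\in[t,t+1/\epsilon]$,
\begin{gather*}
|y(r)-y(t)-v(r-t)|\le\epsilon,\\
\mathcal W_1\big(\Law(X^\eta_r-y(r)),\pi_v\big)\le\epsilon,\qquad \E|X^\eta_r-X^{t,v}_r|\le\epsilon .
\end{gather*}
Here $X^{t,v}$ is the state reflected in the band $y(t)+v(r-t)+[a_v,b_v]$, started at time $t$ from the point of the band nearest to $X^\eta_t$. The time $t$ is \emph{$\epsilon$-regular} if it is $(\epsilon,v)$-regular for some $v\in\cV$. We put
\[
p_\epsilon(\eta,T)=\frac1T\,\#\{n\in\mathbb Z\cap[0,T)\colon n\text{ is not $\epsilon$-regular for }\eta\}.
\]
\end{definition}

\begin{theorem}\label{T:main}
Under Assumption \ref{A}, with $\cV$ given by \eqref{E:g}:
\begin{itemize}
\item[\rm(a)] An equilibrium exists if and only if $\cV\ne\emptyset$. For each $v\in\cV$, the travelling wave of speed $v$ is an equilibrium with cost $C_v$.
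\item[\rm(b)] For every equilibrium $\eta$ there are $T_j\to\infty$ such that $p_\epsilon(\eta,T_j)\to0$ for all $\epsilon$.
\item[\rm(c)] Let $T_j\to\infty$, and let $\eta_j\in\cA$ satisfy $J_{T_j}(\eta_j,y^{\eta_j})=O(T_j)$ and
\[
J_{T_j}(\eta_j,y^{\eta_j})\le\inf_{\tilde\eta\in\cA}J_{T_j}(\tilde\eta,y^{\eta_j})+o(T_j).
\]
Then $p_\epsilon(\eta_j,T_j)\to0$ for all $\epsilon$.
\end{itemize}
\end{theorem}

\begin{remark}
The sequence of horizons in {\rm(b)} comes from the upper limit in the definition of $J$. The same restriction appears, and is shown to be necessary, in the setting of \citet[Theorem 1.2 and Example 5.1]{TZ}. By {\rm(c)}, it disappears for equilibria that are optimal up to $o(T)$ on all long horizons. Part {\rm(c)} also shows that, if $\cV=\emptyset$, the average costs of finite horizon equilibria must diverge with the horizon.
\end{remark}

\begin{remark}\label{R:monotone}
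For Dirac masses at $0$ and $z$, the Lasry--Lions condition reads $2\ell(0)\ge\ell(z)+\ell(-z)$, which fails for large $z$. Displacement monotonicity requires
\[
\E\big[(h(\xi-\E\xi)-h(\xi'-\E\xi'))(\xi-\xi')\big]\ge0 .
\]
Adding constants to $\xi$ shows that $\E h(\xi-\E\xi)$ cannot then depend on the law of $\xi$. Two-point laws show that $h$ must be affine.
\end{remark}

\subsection{A maximum principle for the market}

In this subsection $v$ is fixed, and no constant depends on the control or on the initial state. For laws $\rho,\rho'$ with finite means and distribution functions $F_\rho,F_{\rho'}$, put
\[
d^+(\rho,\rho')=\int_\R(F_{\rho'}-F_\rho)^+dz .
\]
This quantity satisfies the triangle inequality and vanishes exactly when $\rho\preceq\rho'$. It is at most $\E(\xi-\xi')^+$ whenever $\xi\sim\rho$ and $\xi'\sim\rho'$. The sum of $d^+(\rho,\rho')$ and $d^+(\rho',\rho)$ is $\mathcal W_1(\rho,\rho')$, and their difference is the difference of the means.

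\begin{lemma}\label{L:domination}
For $\gamma>0$ there are $L_1,\theta>0$ such that, if $w\le k$ on $I=[t-L_1,t+L_1]$ and $\Reg(I)\le\theta$, then $d^+(\Law(Z_t-k),\pi)\le\gamma$. In particular $w(t)\le k+g(v)+\gamma$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{T:comparison} on $[t-L_1+1,t]$ with level $k+\gamma/3$ and margin $\gamma/3$. Choose $\theta$ with $\omega(\theta)\le\gamma/3$. By (R2) we can choose $L_1\ge L_0$ so that the law of $Z'_t-k-\gamma/3$ is within $\gamma/3$ of $\pi$ in $\mathcal W_1$.
\end{proof}

Given a length $L$, write $\overline w(t)=\sup_{[t,t+L]}w$ and $\underline w(t)=\inf_{[t,t+L]}w$.

\begin{theorem}[Maximum principle]\label{T:max}
Let $g(v)\le0$ and $\delta>0$. There is $L$, depending only on $\delta$ and a bound for $|v|$, with the following property. For every $R$ there is $\theta>0$ such that, if $t_1\le t_2\le t_1+R$ and $\Reg[t_1,t_2+L]\le\theta$, then
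\[
\sup_{[t_1,t_2+L]}w\le\max\{\overline w(t_1),\overline w(t_2)\}+\delta .
\]
\end{theorem}

It is essential that $L$ does not depend on $R$. Any larger $L$ also works. The mirror version, valid when $g(v)\ge0$, will be called the minimum principle.

\begin{proof}
For $L_2>0$, let $\rho$ be the law of $\Pi(\hat Z^b_{L_2}-\delta/2)$. If $a\le z<b-\delta/2$, then $F_\rho(z)\to F_\pi(z+\delta/2)$ uniformly as $L_2\to\infty$, by (R2). On this range $F_\pi(z+\delta/2)-F_\pi(z)$ has a positive lower bound. For the remaining $z\ge a$ we have $F_\rho(z)=1$. We can therefore fix $L_2$, locally uniformly in $v$, so that $\rho\preceq\pi$ and $\rho\ne\pi$. By (R3) there is $c_R>0$ with
\[
\int\varphi_r\,d\rho\le g(v)-c_R\le-c_R,\qquad 0\le r\le R .
\]
Let $L=1+L_2+L_0$, where $L_0$ corresponds to the margin $\delta/2$. Choose $\theta$ with $\omega(\theta)\le c_R/3$.

Suppose the conclusion fails, and translate so that the supremum is $0$. Then $w\le-\delta$ on $[t_1,t_1+L]$ and on $[t_2,t_2+L]$, which forces $t_1+L<t_2$. Put $s=t_1+1+L_2$.

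Apply Theorem \ref{T:comparison} on $[t_1+1,s]$ with level $-\delta/2$. Together with (R1), it gives $\E(Z_s-\xi)^+\le\omega(\theta)$ for a variable $\xi$ such that $\Pi\xi\sim\rho$. Apply the theorem again on $[s,t_2]$, with level $0$. For $r\in[s,t_2]$ we get
\[
w(r)=\E Z_r\le\E\varphi_{r-s}(Z_s)+\omega(\theta)\le\int\varphi_{r-s}\,d\rho+2\omega(\theta)\le-c_R/3 .
\]
Thus the supremum is negative, a contradiction.
\end{proof}

The next two lemmas show that a bounded $w$ has flat pieces, and that on a flat piece the control resembles a wave.

\begin{lemma}\label{L:flat}
Let $v\in\cV$ and $K,\delta,L>0$. There are $R,\theta>0$ such that every interval $I$ of length $R$, with $\osc_Iw\le K$ and $\Reg(I)\le\theta$, contains an interval of length $L$ on which $\osc w\le\delta$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(Z^j,w_j,I_j)$ with $|I_j|\to\infty$ and regrets tending to $0$. Let $m_j$ be the midpoint of $I_j$, and let $t_j$ maximize
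\[
w_j(t)-4(K+1)|t-m_j|/|I_j|
\]
over $I_j$ up to an error $1/j$. Then $|t_j-m_j|\le|I_j|/4$. Translate so that $w_j(t_j)=0$. We have $w_j\ge-K$ on $I_j$, and $\sup_{|t-t_j|\le T}w_j(t)\to0$ for every $T$. To reach a contradiction, it suffices to prove that $\liminf w_j(s_j)\ge0$ for all choices of $s_j\in[t_j-L,t_j]$.

Put $\xi_j=Z^j_{s_j}$. Passing to a subsequence, we may assume that $t_j-s_j\to r$ and $\Law(\Pi\xi_j)\to\rho$. Lemma \ref{L:domination} gives $\rho\preceq\pi$. For any $\gamma>0$, Theorem \ref{T:comparison} with level $\gamma$ and margin $\gamma/2$, together with (R1), gives
\[
0=w_j(t_j)\le\E\varphi_{t_j-s_j}(\xi_j)+\gamma+o(1).
\]
Hence $\int\varphi_r\,d\rho\ge0=g(v)$, and $\rho=\pi$ by (R3). It follows that $\E\Pi\xi_j\to0$ and $\P(\xi_j\le a)\to0$. The mirror version of Lemma \ref{L:domination} gives $\E(a-K-\xi_j)^+\to0$. Therefore
\[
w_j(s_j)=\E\xi_j\ge\E\Pi\xi_j-K\P(\xi_j\le a)-\E(a-K-\xi_j)^+\longrightarrow0 .\qedhere
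\]
\end{proof}

\begin{lemma}\label{L:regular}
For $0<\epsilon<1$ there are $\delta,R,\theta>0$ such that, if $\osc_Iw\le\delta$ and $\Reg(I)\le\theta$ for $I=[t-R,t+R]$, then $t$ is $(\epsilon,v)$-regular.
\end{lemma}

\begin{proof}
Take $\delta=\epsilon/5$, $R$ large and $\theta$ small, and translate so that $w(t)=0$. Then $|w|\le\delta$ on $I$, which gives the first condition. Lemma \ref{L:domination} and its mirror version, with $k=\pm\delta$ and $\gamma=\delta$, give $\mathcal W_1(\Law(Z_r),\pi)\le4\delta$ for $r\in[t,t+1/\epsilon]$. As $X^\eta_r-y(r)=Z_r-w(r)$, the second condition follows. Finally, apply Theorem \ref{T:comparison} and its mirror version with levels $\pm2\delta$ and margin $\delta$. By (R1), the positive and negative parts of $X^\eta_r-X^{t,v}_r$ each have mean at most $2\delta+\delta/2$ when $\theta$ is small.
\end{proof}

\subsection{Classification of the equilibria}\label{S:classification}

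\begin{proposition}\label{P:density}
Let $\eta_j\in\cA$, and let $N_j\to\infty$ be integers such that $J_{N_j}(\eta_j,y^{\eta_j})=O(N_j)$. Suppose that the regrets of $\eta_j$ satisfy
\begin{equation}\label{E:smallregret}
\frac1{N_j}\sum_{n=0}^{N_j-R}\Reg_j[n,n+R]\longrightarrow0\qquad\text{for every integer }R\ge1 .
\end{equation}
Then $p_\epsilon(\eta_j,N_j)\to0$ for all $\epsilon$.
\end{proposition}

\begin{proof}
Fix $\epsilon$ and write $y_j=y^{\eta_j}$. Since the hypotheses pass to subsequences, it suffices to prove convergence along some subsequence.

\emph{Step 1: the market seen from a random time.} Choose $n_j$ uniformly in $\{0,\dots,N_j-1\}$. For $i\in\mathbb Z$, let $d^j_i=y_j(n_j+i+1)-y_j(n_j+i)$, and let $\Gamma^j_i$ be the closure of the graph of
\[
[0,1]\ni r\longmapsto y_j(n_j+i+r)-y_j(n_j+i).
\]
If $n_j+i\notin[0,N_j)$, use the zero function instead. Let $o^j_i$ be the largest absolute height of $\Gamma^j_i$, so that $|d^j_i|\le o^j_i$. The total variation of $y_j$ on $[0,N_j]$ is at most $|\mu|N_j+\E(U^j_{N_j}+D^j_{N_j})=O(N_j)$. Hence the variables $o^j_i$ have bounded means, and the sequences $(d^j_i,\Gamma^j_i)_{i\in\mathbb Z}$ are tight, with the Hausdorff metric on compact sets.

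We also record the indicator that $n_j$ is not $\epsilon$-regular, and the numbers $1\wedge\Reg_j[n_j-R,n_j+R]$ for $R\in\mathbb N$. These numbers are set equal to $1$ when the interval leaves $[0,N_j]$. They tend to $0$ in probability by \eqref{E:smallregret}. By Skorokhod's representation we may assume that all these data converge almost surely along a subsequence. Almost every realization of the $j$-th data still comes from some value of $n_j$. The limit $(d_i,\Gamma_i)$ is stationary, and $o_0$ is integrable by Fatou's lemma.

By Birkhoff's theorem, the forward and backward averages of $(d_i)$ converge to the same finite, shift invariant random variable $v$, and $o_i=o(|i|)$. Put $w_j(r)=y_j(n_j+r)-y_j(n_j)-vr$. For integers $i$ and $L\ge1$, the limits
\[
M_L(i)=\lim_j\,\sup_{[i,i+L]}w_j,\qquad m_L(i)=\lim_j\,\inf_{[i,i+L]}w_j
\]
exist. As functions of $i$, they have stationary increments and are $o(|i|)$.

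\emph{Step 2: recurrence.} Almost surely, for all $L$ and $n$, and for both signs,
\begin{equation}\label{E:recurrence}
\liminf_{i\to\pm\infty}M_L(i)\le M_L(n),\qquad\limsup_{i\to\pm\infty}m_L(i)\ge m_L(n).
\end{equation}
Suppose, for instance, that the first inequality fails at $+\infty$ with positive probability. Then, for some $\gamma>0$ and $k\ge1$, the stationary events
\[
E_n=\{M_L(i)\ge M_L(n)+\gamma\text{ for all }i\ge n+k\}
\]
have positive probability. By Birkhoff's theorem, with positive probability they occur at times $i_1<i_2<\cdots$ that are at least $k$ apart and satisfy $i_l=O(l)$. Then $M_L(i_l)\ge M_L(i_1)+(l-1)\gamma$, contradicting $M_L(i)=o(i)$. The other cases are the same.

From here on we fix a realization. Then $v$ is a fixed speed, and the regret on each window $[n_j-R,n_j+R]$ tends to $0$.

\emph{Step 3: $v\in\cV$.} If $g(v)<0$, Lemma \ref{L:domination} with $\gamma=|g(v)|/2$ gives an integer $L_1$ such that
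\[
M_1(i)+\gamma\le\max_{|l-i|\le L_1}M_1(l)\qquad\text{for all }i .
\]
Iterating this contradicts $M_1(i)=o(|i|)$. The mirror argument excludes $g(v)>0$.

\emph{Step 4: the limit is flat.} Fix $\delta>0$. As $g(v)=0$, both the maximum and the minimum principle apply, with a common integer $L$. In the limit,
\[
M_1(i)\le\max\{M_L(i_1),M_L(i_2)\}+\delta\qquad\text{whenever }i_1\le i\le i_2 ,
\]
and similarly for $m$. Let $i_1\to-\infty$ and $i_2\to\infty$ along the sequences provided by \eqref{E:recurrence}. For \emph{every} $n$ we obtain
\[
K:=\sup_iM_1(i)-\inf_im_1(i)\le M_L(n)-m_L(n)+2\delta .
\]
In particular $K$ is finite. Lemma \ref{L:flat}, with parameters $K+1$, $\delta$ and $L+1$, then applies to $w_j$ on a fixed interval $[0,R]$ for all large $j$. It yields an integer $n\in[0,R]$ with $\osc_{[n,n+L]}w_j\le\delta$ for infinitely many $j$. Hence $K\le3\delta$, and since $\delta$ is arbitrary, $K=0$.

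By Lemma \ref{L:regular}, $n_j$ is $\epsilon$-regular for all large $j$. This holds almost surely, so $p_\epsilon(\eta_j,N_j)\to0$ by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
(b) Let $\eta$ be an equilibrium with market $y$. Fix an integer $R\geq1$ and put
\[
A_R(N)=\frac1N\sum_{n=0}^{N-R}\Reg[n,n+R].
\]
For each $n$, choose a variation on $[n,n+R]$ that saves at least half of the regret. For $i=0,\dots,R$, let $\eta^i$ carry out all the variations with $n\equiv i$ modulo $R+1$; their intervals are disjoint. Let $\bar\eta$ be the average of $\eta^0,\dots,\eta^R$. The cost $J_T$ is nondecreasing in $T$ and convex in the control. Hence, for integers $N\ge R$,
\[
J_N(\bar\eta,y)\le J_{N+R}(\eta,y)-\frac{N\,A_R(N)}{2(R+1)} .
\]
Since $J(\bar\eta,y)\ge J(\eta,y)$ and the latter is finite, $\liminf_NA_R(N)=0$. Moreover $A_{R'}(N)\le(R+1)A_R(N)$ for $R'\le R\le N$. Choose $N_j\ge j$ with $(j+1)A_j(N_j)\le1/j$. Then \eqref{E:smallregret} holds, and Proposition \ref{P:density} applies.

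(c) Take $N_j=\lfloor T_j\rfloor$. In each residue class modulo $R+1$, the regrets of the windows $[n,n+R]\subset[0,N_j]$ add up to $o(T_j)$. Thus \eqref{E:smallregret} holds again.

(a) If $\cV=\emptyset$, no time is regular, so (b) excludes equilibria. Conversely, let $v\in\cV$, and take $x=0$ without loss of generality. The travelling wave has market $y(t)=vt+w(t)$, where $w(t)=\varphi_t(0)\to g(v)=0$. By \eqref{E:ito} and the continuity of $\ell$, its cost is $C_v$.

Let $\hat\ell\le\ell$ be the Lipschitz function that equals $\ell$ on $[a,b]$ and follows the tangent lines at $a$ and $b$ outside. Then $\cL u+\hat\ell\ge C_v$. For any $\tilde\eta\in\cA$ with finite cost against $y$, and with state $\tilde Z$ in the moving frame, It\^o's formula gives
\[
J_T(\tilde\eta,y)\ge C_vT-Q\,\E|\tilde Z_T|-\operatorname{Lip}(\hat\ell)\int_0^T|w(t)|\,dt .
\]
As $\ell$ grows at least linearly, $\int_0^T\E|\tilde Z_t|\,dt=O(T)$. Thus $\E|\tilde Z_T|$ is bounded along some sequence $T\to\infty$, and $J(\tilde\eta,y)\ge C_v$.
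\end{proof}

\section{Examples}\label{S:examples}

Theorem \ref{T:main} reduces the study of the game to the computation of $\cV$. We give two families in which $\cV$ is explicit. The proofs are in the Appendix.

\subsection{Piecewise linear cost}

For $\lambda>0$ and $s\in\R$, define
\[
P(s)=\frac{1-\exp\big(\frac s{e^s-1}-1\big)}{1-e^{-s}},\qquad
\Lambda(s)=(1+\lambda)\log\frac{e^s+\lambda}{1+\lambda}-s,
\]
with $P(0)=1/2$. The function $P$ is an increasing bijection from $\R$ onto $(1/e,1-1/e)$.

\begin{proposition}\label{P:linear}
Let $\ell(z)=\max(-\lambda z,z)$. For all $\mu,\sigma,q_u,q_d$, the game has an equilibrium if and only if
\[
\frac1{e-1}<\lambda<e-1 .
\]
In that case $\cV$ consists of the single speed
\[
v=\mu-\sgn(s)\,\sigma\sqrt{\frac{\Lambda(s)}{2(q_u+q_d)}},\qquad\text{where }P(s)=\frac\lambda{1+\lambda}.
\]
\end{proposition}

For example, if lagging behind the market costs twice as much as leading it, there is no equilibrium of finite cost in the whole class $\cA$. This cost satisfies the standing assumptions of \citet{CMO}, so those assumptions do not guarantee existence even beyond reflecting controls. Inside the window, $v<\mu$ when $\lambda>1$, and $v\to-\infty$ as $\lambda\uparrow e-1$. A higher penalty for being below the market thus makes the market fall relative to its drift.

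\subsection{Power cost}

\begin{proposition}\label{P:power}
Let $\ell(z)=|z|^p$ with $p\ge1$. Then $\cV=\{\mu\}$ if $p\ne2$, and $\cV=\R$ if $p=2$.
\end{proposition}

Among powers, the quadratic cost is therefore the only one that leaves the speed of the market undetermined.

\begin{remark}
The case $p=1$ is the example in Section 4.2.1 of \citet{CMO}. The only travelling wave reflects in $x+\mu t+[-b,b]$, with $b=\sigma\sqrt{Q/2}$, and its cost is $b$. Under reflection at fixed levels the market converges, so Theorem \ref{T:main} shows that equilibrium points exist only if $\mu=0$. This differs from the left panel of their Figure 2, which reports equilibrium points for $\mu=-0.89$. The obstruction can also be seen directly. By \eqref{E:foc}, the market must be the median of the stationary law as well as its mean, and these differ for a truncated exponential law that is not uniform.
\end{remark}

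\section{Convergence to a single wave}\label{S:local}

The ergodic criterion ignores mistakes on sparse sets of times, which is why Theorem \ref{T:main} allows exceptional times. We now remove them for players who make no such mistakes.

\begin{definition}
A control $\eta\in\cA$ is a \emph{local equilibrium} if $J(\eta,y^\eta)<\infty$ and $\Reg(I)=0$ for every compact interval $I$.
\end{definition}

Any control of finite cost that is overtaking optimal against its own market has this property. If $\ell$ is even, so does the travelling wave of speed $\mu$, by \eqref{E:ito}. We do not study the existence of local equilibria in general.

\begin{theorem}\label{T:local}
Under Assumption \ref{A}, let $\eta$ be a local equilibrium. There is $v\in\cV$ such that, for every $\epsilon$, all sufficiently large times are $(\epsilon,v)$-regular. In particular, as $t\to\infty$,
\[
y^\eta(t)/t\to v,\qquad\mathcal W_1\big(\Law(X^\eta_t-y^\eta(t)),\pi_v\big)\to0 .
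\]
\end{theorem}

\begin{proof}
By Proposition \ref{P:density}, the $\epsilon$-regular integers have density one for every $\epsilon$. As the cost is finite, the integers $n$ with $|y(n+1)-y(n)|\le K$ have positive lower density for large $K$. We can therefore find $(1/j,v_j)$-regular times $t_j\to\infty$ with $v_j\to v\in\cV$. For $w(t)=y(t)-vt$, this gives
\begin{equation}\label{E:flatseq}
\osc_{[t_j,t_j+T]}w\to0\qquad\text{for every }T .
\end{equation}
By Lemma \ref{L:regular}, it suffices to prove that $\osc_{[t,t+T]}w\to0$ as $t\to\infty$, for every $T$.

Since all regrets vanish, Theorem \ref{T:max} and its mirror version apply on intervals of any length. We may assume that $w(t_j)$ has a limit in $[-\infty,\infty]$. If it is finite, the two principles and \eqref{E:flatseq} show that $w(t)$ converges, and we are done. By symmetry, it remains to treat the case $w(t_j)\to\infty$.

Fix $\delta\in(0,1)$ and a length $L$ that is valid in the two principles for all speeds in $[v,v+1]$. Call $t$ \emph{flat} if $\osc_{[t,t+L]}w\le\delta$. The minimum principle between a flat time $t$ and $t_j$ gives
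\begin{equation}\label{E:future}
w(r)\ge w(t)-2\delta\qquad\text{for all }r\ge t .
\end{equation}
In particular $w\to\infty$. The maximum principle between $0$ and a large flat time $t$ then gives
\begin{equation}\label{E:past}
w(r)\le w(t)+2\delta\qquad\text{for all }r\le t .
\end{equation}

Let $R$ be given by Lemma \ref{L:flat} for the parameters $5\delta$, $\delta$ and $L$. Fix $T>0$, and put $R'=T+R+1$ and $\gamma=\delta/(R'+L)$. We now use the speed $v+\gamma$. Let $M(t)$ and $m(t)$ be the supremum and the infimum of $w(r)-\gamma r$ over $r\in[t,t+L]$, and put $r_j=t_j+2\delta/\gamma$. By \eqref{E:flatseq}, for large $j$,
\begin{equation}\label{E:drop}
M(t_j)>M(r_j)+\delta,\qquad m(t_j)>m(r_j)+\delta .
\end{equation}

\emph{Case 1: $g(v+\gamma)\le0$.} Let $s\le r$ and take $j$ large. The maximum principle between $s$ and $r_j$ bounds both $M(t_j)$ and $M(r)$ by $\max\{M(s),M(r_j)\}+\delta$. By \eqref{E:drop}, this maximum must be $M(s)$. Hence $M(r)\le M(s)+\delta$.

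For a flat time $t$ it follows that $w\le w(t)+3\delta$ on $[t,t+R']$. Together with \eqref{E:future}, this gives $\osc_{[t,t+R']}w\le5\delta$. Lemma \ref{L:flat} then provides another flat time in $[t+1,t+R+1]$. By induction, every sufficiently late interval of length $T$ lies in some $[t,t+R']$ with $t$ flat.

\emph{Case 2: $g(v+\gamma)\ge0$.} Fix $j$ satisfying \eqref{E:drop}, and let $r_j\le s\le r$. The minimum principle between $t_j$ and $r$ bounds both $m(r_j)$ and $m(s)$ from below by $\min\{m(t_j),m(r)\}-\delta$. By \eqref{E:drop}, this minimum must be $m(r)$. Hence $m(s)\ge m(r)-\delta$.

For a large flat time $t$ it follows that $w\ge w(t)-3\delta$ on $[t-R',t]$. Together with \eqref{E:past}, this gives $\osc_{[t-R',t]}w\le5\delta$. Lemma \ref{L:flat} then provides another flat time in $[t-R-1,t-1]$. We iterate backwards from arbitrarily late flat times. Every sufficiently late interval of length $T$ thus lies in some $[t-R',t]$ with $t$ large and flat.

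In both cases $\limsup_{t\to\infty}\osc_{[t,t+T]}w\le5\delta$. Since $\delta$ and $T$ are arbitrary, the proof is complete.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{P:linear}}

Let $\xi_s$ have density proportional to $e^{sz}$ on $[0,1]$. Its mean is $(1-e^{-s})^{-1}-1/s$, and substitution gives $\P(\xi_s>\E\xi_s)=P(s)$. The limits of $P$ at $-\infty$ and $+\infty$ are $1/e$ and $1-1/e$. These are the constants in the inequality of \citet{Grunbaum}.

To see that $P$ is strictly increasing, we use the convex transformations of \citet{vanZwet}. The density of $\xi_s$ at its quantile of order $q$ is proportional to $1+(e^s-1)q$. For $s<s'$, let $\Phi$ be the increasing map that carries the law of $\xi_s$ to that of $\xi_{s'}$. At the quantile of order $q$, its derivative is proportional to
\[
\frac{1+(e^s-1)q}{1+(e^{s'}-1)q},
\]
which decreases strictly in $q$. Thus $\Phi$ is strictly concave, and $\E\Phi(\xi_s)<\Phi(\E\xi_s)$. Consequently
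\[
P(s')=\P\big(\Phi(\xi_s)>\E\Phi(\xi_s)\big)>\P\big(\Phi(\xi_s)>\Phi(\E\xi_s)\big)=P(s).
\]

Now fix $v$ and put $s=\beta(b-a)$, so that $\pi_v$ is the law of $a+(b-a)\xi_s$. Condition \eqref{E:foc} says that $\pi_v(0,\infty)=\lambda/(1+\lambda)$. Therefore
\begin{equation}\label{E:quantile}
g(v)=0\quad\Longleftrightarrow\quad P(s)=\frac\lambda{1+\lambda}.
\end{equation}
The same condition gives $e^{\beta b}-1=\lambda(1-e^{\beta a})$, that is, $e^{-\beta a}=(e^s+\lambda)/(1+\lambda)$. By \eqref{E:HJB}, $-\lambda a-b=Q\nu$. Multiplying by $\beta$, we obtain
\[
\Lambda(s)=2Q\nu^2/\sigma^2,\qquad\sgn s=\sgn\nu .
\]
The function $\Lambda$ is strictly convex, with $\Lambda(0)=\Lambda'(0)=0$. Hence $\nu\mapsto s$ is a bijection of $\R$. Equation \eqref{E:quantile} thus has a solution, necessarily unique, exactly when $1/e<\lambda/(1+\lambda)<1-1/e$. This is the stated range, and $v=\mu-\nu$ is the stated speed. Theorem \ref{T:main}(a) concludes the proof.\qed

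\subsection{Proof of Proposition \ref{P:power}}

For $p=2$, condition \eqref{E:foc} says that $g\equiv0$. Let $p\ne2$. If $v=\mu$, then $\pi_v$ is symmetric, so $\mu\in\cV$.

Suppose that $g(v)=0$ for some $v\ne\mu$. By symmetry we may assume $\beta<0$. The density $f$ of $\pi_v$ then decreases strictly on $[a,b]$ and has mean zero, so $b>|a|$. The function $f(z)-f(-z)$ is negative on $(0,|a|)$ and positive on $(|a|,b)$. By \eqref{E:foc} and $g(v)=0$,
\[
\int_0^b\big(z^{p-2}-|a|^{p-2}\big)\,z\,\big(f(z)-f(-z)\big)\,dz=0 .
\]
Apart from the point $|a|$, the integrand has a constant strict sign on $(0,b)$. This is a contradiction.\qed

\begin{thebibliography}{}

\bibitem[Alvarez(2018)]{Alvarez}
Alvarez, L.H.R.: A class of solvable stationary singular stochastic control problems. arXiv:1803.03464 (2018)

\bibitem[Alvarez et al.(2023)]{ALS}
Alvarez, F., Lippi, F., Souganidis, P.: Price setting with strategic complementarities as a mean field game. Econometrica 91, 2005--2039 (2023)

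\bibitem[Atkinson(1976)]{Atkinson}
Atkinson, G.: Recurrence of co-cycles and random walks. Journal of the London Mathematical Society (2) 13, 486--488 (1976)

\bibitem[Bardi and Kouhkouh(2023)]{BK}
Bardi, M., Kouhkouh, H.: Long-time behaviour of deterministic mean field games with non-monotone interactions. arXiv:2304.09509 (2023)

\bibitem[Berestycki and Nirenberg(1991)]{BN}
Berestycki, H., Nirenberg, L.: On the method of moving planes and the sliding method. Boletim da Sociedade Brasileira de Matem\'atica 22, 1--37 (1991)

\bibitem[Cannerozzi and Ferrari(2024)]{CF}
Cannerozzi, F., Ferrari, G.: Cooperation, correlation and competition in ergodic $N$-player games and mean-field games of singular controls: a case study. arXiv:2404.15079 (2024)

\bibitem[Cao et al.(2023)]{CDF}
Cao, H., Dianetti, J., Ferrari, G.: Stationary discounted and ergodic mean field games with singular controls. Mathematics of Operations Research 48, 1871--1898 (2023)

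\bibitem[Cardaliaguet and Porretta(2017)]{CP}
Cardaliaguet, P., Porretta, A.: Long time behavior of the master equation in mean-field game theory. arXiv:1709.04215 (2017)

\bibitem[Christensen et al.(2023)]{CMO}
Christensen, S., Mordecki, E., Oli\'u, F.: Two sided ergodic singular control and mean-field game for diffusions. arXiv:2306.09263 (2023)

\bibitem[Cirant(2017)]{Cirant}
Cirant, M.: On the existence of oscillating solutions in non-monotone mean-field games. arXiv:1711.08047 (2017)

\bibitem[Cirant and Porretta(2021)]{CiP}
Cirant, M., Porretta, A.: Long time behaviour and turnpike solutions in mildly non-monotone mean field games. arXiv:2101.09965 (2021)

\bibitem[Cohen and Sun(2024)]{CS}
Cohen, A., Sun, C.: Existence of optimal stationary singular controls and mean field game equilibria. arXiv:2404.07945 (2024)

\bibitem[Dianetti et al.(2022)]{DFFN}
Dianetti, J., Ferrari, G., Fischer, M., Nendel, M.: A unifying framework for submodular mean field games. arXiv:2201.07850 (2022)

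\bibitem[Ferrari et al.(2026)]{FLRS}
Ferrari, G., Lempa, J., Rodosthenous, N., Saarinen, H.: Stationary ergodic mean-field games of constrained singular controls. arXiv:2610.13544 (2026)

\bibitem[Gr\"unbaum(1960)]{Grunbaum}
Gr\"unbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics 10, 1257--1261 (1960)

\bibitem[Huang et al.(2006)]{HMC}
Huang, M., Malham\'e, R.P., Caines, P.E.: Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. Communications in Information and Systems 6, 221--252 (2006)

\bibitem[Karatzas(1983)]{Karatzas}
Karatzas, I.: A class of singular stochastic control problems. Advances in Applied Probability 15, 225--254 (1983)

\bibitem[Kesten(1975)]{Kesten}
Kesten, H.: Sums of stationary sequences cannot grow slower than linearly. Proceedings of the American Mathematical Society 49, 205--211 (1975)

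\bibitem[Lasry and Lions(2007)]{LL}
Lasry, J.-M., Lions, P.-L.: Mean field games. Japanese Journal of Mathematics 2, 229--260 (2007)

\bibitem[Masoero(2018)]{Masoero}
Masoero, M.: On the long time convergence of potential MFG. arXiv:1807.10710 (2018)

\bibitem[Oli\'u(2025)]{Oliu}
Oli\'u, F.: Mean-field games with two-sided singular controls for L\'evy processes. arXiv:2505.22936 (2025)

\bibitem[Porretta and Rossi(2020)]{PR}
Porretta, A., Rossi, L.: Traveling waves for a nonlocal KPP equation and mean-field game models of knowledge diffusion. arXiv:2010.10828 (2020)

\bibitem[Taksar(1985)]{Taksar}
Taksar, M.I.: Average optimal singular control and a related stopping problem. Mathematics of Operations Research 10, 63--81 (1985)

\bibitem[Tangpi and Zhang(2026)]{TZ}
Tangpi, L., Zhang, K.: The convergence problem for ergodic mean field games. arXiv:2612.23040 (2026)

\bibitem[van Zwet(1964)]{vanZwet}
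van Zwet, W.R.: Convex Transformations of Random Variables. Mathematisch Centrum, Amsterdam (1964)

\end{thebibliography}
\end{document}
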